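\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\theoremstyle{definition}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{defi}[teor]{Definition}
\newtheorem{ej}[teor]{Example}
\newtheorem{rem}[teor]{Remark}
\newtheorem{dyn}[teor]{Definition and Notation}
\newtheorem{main}[teor]{Main Theorem}
\newtheorem{Reminder}[teor]{Reminder}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\X{\underline{X}}
\newcommand\RX{\mathbb R[\underline{X}]}
\DeclareMathOperator\rk{rank}
\DeclareMathOperator\ev{ev}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\lev{lev}
\DeclareMathOperator\tr{tr}

\title[Optimality from slow rank growth]{Detecting optimality in polynomial optimization from slow growth of the ranks of moment matrices}
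\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $r_k$ be the rank of the $k$-th moment matrix of an optimal solution of a Lasserre relaxation. The classical certificate of optimality is flatness, $r_{k+1}=r_k$. We prove that the ranks need not stabilize: it is enough that they grow slowly. For indices in an explicit range, the relaxation is exact as soon as $r_{k+1}-r_k<\frac12r_1$, or $r_{k+l}-r_l<\frac{k}{k+1}r_k$, or $r_{k+1}<(1+\frac1{2k})r_k$. The first two bounds are best possible, and the term $\frac1{2k}$ is best possible up to a factor two. The truncated Gelfand-Naimark-Segal operators need not commute in this situation, but they have common eigenvectors, and these yield global minimizers. The proof is a version of Kneser's addition theorem for the partially defined multiplication of the truncated GNS space. Above the threshold we obtain a quantitative statement. For problems in the unit ball, a single step with $r_{k+1}\le(1+\varepsilon)r_k$ yields a point that violates the constraints by $O(\varepsilon^2)$. The constant depends neither on the number of variables nor on the size of the ranks.
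\end{abstract}

\maketitle

\section{Notation}

We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$ and $\X=(X_1,\ldots,X_n)$. The real polynomials of degree at most $k$ form the space $\RX_k$, with dual space $\RX_k^*$. Evaluation at $a\in\R^n$ is denoted by $\ev_a$. The euclidean length of a vector is $|\cdot|$. We also use this sign for vectors of polynomials, so that $|\X|^2=X_1^2+\cdots+X_n^2$. For a linear form $L$ that is defined on $\RX_{2k}$ we put
\[
r_k:=\rk\big(L(\X^{\alpha+\beta})\big)_{|\alpha|,|\beta|\le k},
\]
where $|\alpha|$ is the degree of the monomial $\X^\alpha$.

Let $s\in\N$ and $Y:=\frac1{\sqrt2}(1,X_1,\ldots,X_n)^T$. For $p\in\RX_{2s}$ we denote by $\|p\|$ the least spectral norm of a symmetric matrix $Q$ with $p=(Y^{\otimes s})^TQ\,Y^{\otimes s}$. It is at most $2^s$ times the euclidean length of the coefficient vector of $p$.

\section{Introduction}

Let $s\in\N$ and $f,p_1,\ldots,p_m\in\RX_{2s}$. We study the problem
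\[
(P)\qquad\text{minimize } f(x)\quad\text{subject to}\quad x\in S:=\{x\in\R^n\mid p_1(x)\ge0,\ldots,p_m(x)\ge0\}
\]
and call its infimum $P^*$.

\begin{defi}
Let $d\in\N$. A linear form $L\in\RX_{2d+2s}^*$ is a feasible solution of the Lasserre relaxation $(P_{2d+2s})$ if $L(1)=1$ and
\[
L(pg^2)\ge0\quad\text{for all }p\in\{1,p_1,\ldots,p_m\}\text{ and }g\in\RX\text{ with }\deg(pg^2)\le2d+2s.
\]
The infimum of $L(f)$ over the feasible solutions is $P^*_{2d+2s}$, and a feasible solution that attains it is called optimal. The relaxation is exact if $P^*_{2d+2s}=P^*$.
\end{defi}

One always has $P^*_{2d+2s}\le P^*$ \cite{las}. The question is how to recognize equality from an optimal solution $L$, and how to find minimizers in that case.

The standard answer is flatness: the sequence $r_0\le r_1\le\cdots$ has to become stationary \cite{cf,hl,nie,bm}. L\'opez Quijorna \cite{lq} found a more general certificate. It asks that the truncated GNS multiplication operators of $L$ commute, and she proved that this happens exactly when a modified moment matrix is a generalized Hankel matrix. Blekherman \cite{ble} and Lasserre \cite{lasrank} gave conditions on a single moment matrix, whose rank has to be at most about three times, respectively once, its order. Klep, Povh and Vol\v{c}i\v{c} \cite{kpv} studied extraction from small perturbations of flat data.

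Each of the exact certificates above represents a whole truncation of $L$ by a quadrature rule. Optimality needs less, because one node that splits off from $L$ is enough. We show that slow growth of the ranks forces such a node to exist, however large the ranks are. These are our two results on $(P)$.

\begin{teor}\label{exact}
Let $L$ be an optimal solution of $(P_{2d+2s})$. Suppose that one of the following conditions holds for some $k,l\in\N$:
\begin{enumerate}[label=(\roman*)]
\item $r_{k+1}-r_k<\frac12\,r_1$ and $k+2\le d$;
\item $r_{k+l}-r_l<\frac k{k+1}\,r_k$ and $k+2l\le d$;
\item $r_{k+1}<\big(1+\frac1{2k}\big)r_k$ and $3k<d$.
\end{enumerate}
Then $P^*_{2d+2s}=P^*$. Moreover, the truncated GNS multiplication operators of $L$ have a common eigenvector whose tuple of eigenvalues is a global minimizer of $(P)$.
\end{teor}

\begin{proof}
We have $(1+\frac1{2k})^k\le\frac{2k+1}{k+1}$. This is an equality for $k=1$, and for $k\ge2$ it follows from $\sqrt e<\frac53$. So in each case the Main Theorem \ref{main} provides an isolated node of $L$, and Proposition \ref{nodeopt} applies.
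\end{proof}

There is no compactness assumption, and membership of the extracted point in $S$ does not have to be checked. For $k=l$, condition (ii) reads $\frac{r_{2k}}{2k+1}<\frac{r_k}{k+1}$. It says that the ranks grow more slowly than those of a measure on a line. In (i) and (ii) the sign $<$ cannot be replaced by $\le$, and the term $\frac1{2k}$ in (iii) cannot be replaced by anything larger than $\frac1{k+1}$ (Example \ref{stengle}). Summing (i) over $k$ also gives a bound on the rank itself: for $d\ge2$, the relaxation is exact if $r_{d-1}<\frac d2\,r_1$.

\begin{ej}
Let $n=4$, $S=\R^4$ and
\begin{align*}
f={}&(X_1^2+X_2^2+X_3+X_4-1)^2+(X_3^2-X_3)^2+(X_4^2-X_4)^2\\
&+X_3^2X_4^2+(X_1^2+X_2^2)(X_3^2+X_4^2).
\end{align*}
The minimizers are the points of the unit circle in the $(x_1,x_2)$-plane together with $(0,0,1,0)$ and $(0,0,0,1)$. Let $L$ be the average of the uniform distribution on the circle and the evaluations at these two points. Then $L$ is optimal for every relaxation, and $r_k=2k+3$ for all $k\ge1$. No truncation is flat. The truncated GNS operators do not commute for any $d$, because $M_{L,1}+\sqrt{-1}\,M_{L,2}$ acts on the trigonometric polynomials of degree at most $d$ as a truncated shift, which is not normal. Condition (i) holds as soon as $d\ge3$, since $r_2-r_1=2<\frac52$.
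\end{ej}

Above the threshold of Theorem \ref{exact} exactness can fail. One ratio of consecutive ranks still controls the quality of the point that can be extracted.

\begin{teor}\label{approx}
Suppose that $1-|\X|^2$ is one of the $p_i$, and let $L$ be a feasible solution of $(P_{2d+2s})$. Let $0<\varepsilon\le1$ and $k\in\N_0$ satisfy
\[
r_{k+1}\le(1+\varepsilon)r_k\qquad\text{and}\qquad 2\big(k+\lceil1/\varepsilon\rceil\big)\le d+1.
\]
Then there is a point $a$ in the unit ball that satisfies all constraints of degree at most one, and for which
\[
p_i(a)\ge-14\,s^2\|p_i\|\,\varepsilon^2\qquad(i=1,\ldots,m).
\]
If $\gamma\in\R$ is such that $L((\gamma-f)g^2)\ge0$ for all $g\in\RX_d$, then also $f(a)\le\gamma+14\,s^2\|f\|\,\varepsilon^2$.
\end{teor}

\begin{proof}
Put $l:=\lceil1/\varepsilon\rceil$ and $\tau:=\varepsilon l\in[1,2]$. The function $(e^\tau-1)/\tau^2$ is convex, so it is at most $e-1$ on $[1,2]$. Theorem \ref{variance} therefore gives $q\in\RX_d$ with $L(q^2)=1$ and $\Var(q)\le8(e-1)\varepsilon^2\le14\varepsilon^2$. Since $L(p_iq^2)\ge0$ and $L(fq^2)\le\gamma$, the claims follow from Lemma \ref{taylor}.
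\end{proof}

\begin{rem}\label{gamma}
Keep the constraint $1-|\X|^2\ge0$ and let $S\ne\emptyset$. The feasible solutions form a compact set. Hence there is a least number $\gamma_d$ for which some feasible $L$ satisfies the last hypothesis of Theorem \ref{approx}. It can be approximated by bisection, and $P^*_{2d+2s}\le\gamma_d\le P^*$. If the other constraints are linear and this $L$ satisfies the rank hypothesis, then $a\in S$ and
\[
\gamma_d\le P^*\le f(a)\le\gamma_d+14\,s^2\|f\|\,\varepsilon^2.
\]
We do not claim this estimate with $P^*_{2d+2s}$ in place of $\gamma_d$.
\end{rem}

For moment matrices of full rank one has $\varepsilon=\frac n{k+1}$, which leads to the order $n^2/d^2$ known from Fang and Fawzi \cite{ff}. See \cite{opt} for the optimal a priori rates in $d$, and \cite{bks,jwx1,jwx2} for bounds with a better dependence on $n$. In Theorem \ref{approx} the observed ratio of two ranks takes the place of the number of variables.

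In Section \ref{sform} we reduce exactness to the existence of an isolated node. Section \ref{sprod} contains the linear algebra of products of subspaces in the GNS truncation. In Section \ref{smain} we bound the number of isolated nodes from below in terms of the ranks. Section \ref{sapprox} proves the quantitative statement. The extraction procedure is given in Section \ref{salg}, and the examples that show sharpness are in Section \ref{sex}.

\section{Formulation of the problem}\label{sform}

\noindent\fbox{\begin{minipage}{0.96\textwidth}
In the rest of the paper $d,s\in\N$, and $L\in\RX^*_{2d+2s}$ satisfies $L(1)=1$ and $L(g^2)\ge0$ for all $g\in\RX_{d+s}$.
\end{minipage}}
\medskip

We apply the truncated GNS construction to the restriction of $L$ to $\RX_{2d+2}$.

\begin{Reminder}[{\cite[Section 4]{lq}}]
The set
\[
U_L:=\{p\in\RX_{d+1}\mid L(p^2)=0\}
\]
is a vector space, and $L(pg)=0$ for $p\in U_L$ and $g\in\RX_{d+1}$. The quotient $V_L:=\RX_{d+1}/U_L$ is a euclidean space with $\langle\overline p,\overline q\rangle:=L(pq)$. Its subspace $T_L:=\{\overline p\mid p\in\RX_d\}$ is the GNS truncation of $L$. For $p\in\RX_d$, let $M_{L,i}\overline p$ be the orthogonal projection of $\overline{X_ip}$ onto $T_L$. This defines self-adjoint endomorphisms $M_{L,1},\ldots,M_{L,n}$ of $T_L$, the truncated GNS multiplication operators.
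\end{Reminder}

The next lemma is well known, see for instance \cite[Lemma 3.5]{llr}.

\begin{lem}\label{kernel}
Let $p\in U_L\cap\RX_d$ and $g\in\RX$.
\begin{enumerate}[label=(\roman*)]
\item If $\deg(pg)\le d$, then $pg\in U_L$.
\item If $\deg(pg)\le2d+2s-1$, then $L(pg)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $D:=d+s$. If $h\in\RX_D$ and $L(h^2)=0$, then $L(hh')=0$ for all $h'\in\RX_D$ by the Cauchy-Schwarz inequality. If moreover $\deg h\le D-2$, it follows that $L((X_ih)^2)=L(h\cdot X_i^2h)=0$. By induction, $L((pg_1)^2)=0$ for every monomial $g_1$ with $\deg(pg_1)\le D-1$. This proves (i). For (ii), write each monomial of $g$ as $g_1g_2$ with $\deg(pg_1)\le D-1$ and $\deg g_2\le D$.
\end{proof}

\begin{dyn}
A point $a\in\R^n$ is an \emph{isolated node} of $L$ if there is $q\in\RX_{d-1}\setminus U_L$ with
\[
(X_i-a_i)q\in U_L\qquad(i=1,\ldots,n).
\]
We then call $\overline q$ a \emph{node vector} for $a$. The number of isolated nodes is denoted by $\nu_L$.
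\end{dyn}

Let $a$ and $q$ be as in the definition. Every polynomial $g$ can be written as $g(a)+\sum_i(X_i-a_i)g_i$ with $\deg g_i<\deg g$. By Lemma \ref{kernel},
\begin{equation}\label{reproduce}
L(gq)=g(a)L(q)\qquad\text{whenever }\deg(gq)\le2d+2s-1.
\end{equation}
In particular $q(a)L(q)=L(q^2)>0$, and $a$ determines $\overline q$ up to a scalar. A node vector satisfies $M_{L,i}\overline q=a_i\overline q$ for all $i$. Node vectors for different points are therefore orthogonal, and $\nu_L$ is finite.

\begin{prop}\label{nodeopt}
Let $L$ be an optimal solution of $(P_{2d+2s})$ and let $a$ be an isolated node of $L$. Then $a\in S$ and $f(a)=P^*=P^*_{2d+2s}$.
\end{prop}

\begin{proof}
Choose $q$ as in the definition with $q(a)=1$, and put $\lambda:=L(q)>0$. Let $p\in\{1,p_1,\ldots,p_m\}$. Since $\deg(pq^2)\le2d+2s-2$, equation \eqref{reproduce} gives $\lambda p(a)=L(pq^2)\ge0$. Hence $a\in S$.

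Now let $\deg(pg^2)\le2d+2s$. Then $\deg(pgq)\le2d+2s-1$. By \eqref{reproduce} and the Cauchy-Schwarz inequality for the form $(g,h)\mapsto L(pgh)$,
\[
\big(\lambda p(a)g(a)\big)^2=L(pgq)^2\le L(pg^2)\,\lambda p(a).
\]
So $L(pg^2)\ge\lambda p(a)g(a)^2$, which is trivially true also when $p(a)=0$. It follows that $(1+\lambda)L-\lambda\ev_a$ is a feasible solution. Its value at $f$ is at least $L(f)$, and this means $f(a)\le L(f)$. We conclude that $f(a)\le P^*_{2d+2s}\le P^*\le f(a)$.
\end{proof}

The problem no longer involves $f$ or the constraints. We have to bound $\nu_L$ from below, knowing only the numbers $r_k$.

\section{Products of subspaces in the GNS truncation}\label{sprod}

In this section we treat $T_L$ as a commutative algebra whose multiplication is only partially defined.

\begin{dyn}
For $0\le k\le d$ let $R_k:=\{\overline p\mid p\in\RX_k\}$, so that $\dim R_k=r_k$ and $R_d=T_L$. For $k+l\le d$, $p\in\RX_k$ and $q\in\RX_l$ we put $\overline p\;\overline q:=\overline{pq}$. For subspaces $A\subseteq R_k$ and $B\subseteq R_l$, we denote by $AB$ the span of all products of an element of $A$ with an element of $B$.
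\end{dyn}

By Lemma \ref{kernel}(i), the class $\overline{pq}$ does not change when $p$ and $q$ are replaced by representatives of least degree. So the product is well defined. It is bilinear and commutative, it is associative as long as the degrees add up to at most $d$, and $R_kR_l=R_{k+l}$. When an element of $R_k$ appears inside $L(\cdot)$, it stands for a representative in $\RX_k$.

\begin{lem}\label{invariant}
Let $E\subseteq R_{d-1}$ be a subspace with $R_1E=E$. Then $E$ has a basis of node vectors.
\end{lem}

\begin{proof}
On $E$ the operator $M_{L,i}$ is the multiplication by $\overline{X_i}$, and it maps $E$ into $E$. For $u,u'\in E$, the number $\langle M_{L,i}u,M_{L,j}u'\rangle=L(X_iX_juu')$ is symmetric in $i$ and $j$. So the restrictions of the $M_{L,i}$ to $E$ are commuting self-adjoint operators. Their common eigenvectors are node vectors.
\end{proof}

Kneser's theorem \cite{kne} says that an unusually small sumset in an abelian group has a large stabilizer. Linear versions are known for field extensions \cite{hlx,bsz} and for classes of algebras \cite{mz,bl}. Their proofs use inverses and products of unbounded length. Neither is available in $T_L$, and $L$ need not extend to a positive linear form on $\RX$. The following lemma replaces them by an argument with products of three factors. The use of a linear form to set up a duality between subspaces also occurs in \cite{bsz}.

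\begin{lem}\label{exchange}
Let $k+2l\le d$, let $A\subseteq R_l$ be a subspace and let $w\in A$. Then there is a subspace $K$ with $w\in K\subseteq A$ such that $Z:=R_kK$ satisfies
\begin{equation}\label{deficiency}
\dim Z-\dim K\le\dim R_kA-\dim A
\end{equation}
and $KZ=wZ$.
\end{lem}

\begin{proof}
Among the subspaces $K$ with $w\in K\subseteq A$ and \eqref{deficiency}, one of which is $A$, choose one of least dimension. Suppose that $KZ\ne wZ$. Then there is a linear form $\ell$ on $T_L$ that vanishes on $wZ$ but not on $KZ$. The bilinear form
\[
K\times Z\longrightarrow\R,\qquad(v,z)\longmapsto\ell(vz)
\]
has rank $\rho\ge1$. Its left kernel $K'$ contains $w$ and has dimension $\dim K-\rho$. Its right kernel has dimension $\dim Z-\rho$. For $v\in K$, $v'\in K'$ and $y\in R_k$ we have
\[
\ell\big(v(yv')\big)=\ell\big(v'(yv)\big)=0,
\]
because $yv\in Z$. So $R_kK'$ lies in the right kernel, and
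\[
\dim R_kK'-\dim K'\le\dim Z-\dim K.
\]
This contradicts the choice of $K$.
\end{proof}

To pass from one step of the rank sequence to many steps we use Pl\"unnecke's inequality. The proof below is that of Petridis \cite{pet}, which was carried over to dimensions by Lecouvey \cite{lec}. We include it to show that it works in $T_L$.

\begin{lem}\label{petridis}
Let $0\le k<d$. There is a subspace $0\ne W\subseteq R_k$ with
\[
\dim R_lW\le(r_{k+1}/r_k)^l\dim W\qquad\text{whenever }k+l\le d.
\]
\end{lem}

\begin{proof}
Choose $0\neq W\subseteq R_k$ such that $\kappa:=\dim R_1W/\dim W$ is minimal. Then $\kappa\le r_{k+1}/r_k$. We claim that $\dim R_1WC\le\kappa\dim WC$ for every subspace $C\subseteq R_{d-k-1}$. The lemma follows by taking $C=R_0,\ldots,R_{l-1}$.

We use induction on $\dim C$, the case $C=0$ being trivial. Write $C=C'\oplus\R c$ and put $W':=\{u\in W\mid uc\in WC'\}$. Multiplication by $c$ induces an isomorphism $W/W'\to WC/WC'$ and a surjection $R_1W/R_1W'\to R_1WC/R_1WC'$. Since $\dim R_1W'\ge\kappa\dim W'$, we get
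\begin{align*}
\dim R_1WC&\le\dim R_1WC'+\dim R_1W-\dim R_1W'\\
&\le\kappa(\dim WC'+\dim W-\dim W')=\kappa\dim WC.\qedhere
\end{align*}
\end{proof}

The space $W$ need not contain $\overline1$. The positivity of $L$ provides a substitute.

\begin{lem}\label{generic}
Let $3k\le d$ and let $W\subseteq R_k$ be a subspace. There is $w\in W$ such that multiplication by $w$ is injective on $R_kW$.
\end{lem}

\begin{proof}
Choose $w\in W$ such that multiplication by $w$ has maximal rank $\rho$ on $R_kW$. Choose $u_1,\ldots,u_\rho\in R_kW$ such that $wu_1,\ldots,wu_\rho$ is a basis of its image. Let $u\in R_kW$ with $wu=0$, and let $v\in W$.

Suppose that $vu$ is not in this image. Then for small $\tau\ne0$ the vectors $(w+\tau v)u_1,\ldots,(w+\tau v)u_\rho$ and $(w+\tau v)u=\tau vu$ are linearly independent, contrary to the choice of $w$. Hence $vu=wu'$ for some $u'\in R_kW$, and
\[
\langle vu,vu\rangle=L(vu\cdot wu')=\langle wu,vu'\rangle=0.
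\]
So $vu=0$ for all $v\in W$. It follows that $\langle u,yv\rangle=\langle vu,y\rangle=0$ for all $y\in R_k$. Thus $u$ is orthogonal to $R_kW$, and $u=0$.
\end{proof}

\section{Main Theorem}\label{smain}

Lemma \ref{exchange} produces a family of commuting self-adjoint operators, although the $M_{L,i}$ need not commute. We show that each of their joint eigenspaces is large or contains a node vector.

\begin{prop}\label{decomposition}
Let $k\ge1$ and $0\le c\le l$ satisfy $k+2l\le d$ and $k+l+c<d$. Let $A\subseteq R_l$ be a nonzero subspace, and let $w\in A\cap R_c$ be such that multiplication by $w$ is injective on $R_kA$. Then there are a subspace $Z$ with $wR_k\subseteq Z\subseteq R_kA$ and a decomposition $wZ=E_1\oplus\cdots\oplus E_N$ into nonzero subspaces such that:
\begin{enumerate}[label=(\alph*)]
\item $\dim Z-N\le\dim R_kA-\dim A$;
\item the spaces $R_1E_1,\ldots,R_1E_N$ are pairwise orthogonal;
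\item for all but at most $\nu_L$ indices $t$, we have $\dim E_t\ge k+1$ and $R_1E_t\ne E_t$.
\end{enumerate}
Consequently
\begin{equation}\label{kneser}
\dim R_kA-\dim A\ \ge\ \frac k{k+1}\big(\dim wR_k-\nu_L\big).
\end{equation}
\end{prop}

\begin{proof}
Take $K$ and $Z=R_kK$ from Lemma \ref{exchange}. Note that $wZ\subseteq R_{k+l+c}\subseteq R_{d-1}$. Since $KZ=wZ$ and multiplication by $w$ is injective on $Z$, each $v\in K$ defines an endomorphism
\[
\mu_v:wZ\longrightarrow wZ,\qquad wz\longmapsto vz .
\]
For $v,v'\in K$ and $z,z'\in Z$ we have
\[
\langle\mu_v(wz),wz'\rangle=L(vwzz')\qquad\text{and}\qquad\langle\mu_v(wz),\mu_{v'}(wz')\rangle=L(vv'zz').
\]
By the first identity $\mu_v$ is self-adjoint. By the second, $\mu_v$ and $\mu_{v'}$ then commute. Let $E_1,\ldots,E_N$ be the joint eigenspaces. Thus $\mu_v$ acts on $E_t$ as a scalar $\lambda_t(v)$, where $\lambda_1,\ldots,\lambda_N$ are distinct linear forms on $K$.

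(a) If $\mu_v=0$, then $wv=\mu_v(w^2)=0$, and so $v=0$. Hence the $\lambda_t$ have no common zero other than $0$, and $N\ge\dim K$. Now (a) follows from \eqref{deficiency}.

(b) Let $wz\in E_t$ and $wz'\in E_{t'}$ with $z,z'\in Z$ and $t\ne t'$. Let $g,g'\in\RX_1$. For $v\in K$, the polynomials $vz-\lambda_t(v)wz$ and $vz'-\lambda_{t'}(v)wz'$ lie in $U_L$. The polynomials $gg'wz$ and $gg'wz'$ have degree at most $d+1$. Therefore
\[
\lambda_t(v)\,L(gg'w^2zz')=L(gg'vwzz')=\lambda_{t'}(v)\,L(gg'w^2zz').
\]
Choosing $v$ with $\lambda_t(v)\ne\lambda_{t'}(v)$, we get $L(gwz\cdot g'wz')=0$.

(c) The $E_t$ are pairwise orthogonal, and node vectors for the same point are proportional. So at most $\nu_L$ of the $E_t$ contain a node vector. Let $E_t$ contain none. Then $R_1E_t\ne E_t$ by Lemma \ref{invariant}.

Let $\pi$ be the orthogonal projection of $T_L$ onto $R_1E_t$. By (b), $\pi$ maps each $u\in wZ$ to its component in $E_t$, and $\pi(gu)=g\,\pi(u)$ for $g\in R_1$. For $0\le j\le k$ we have $w^2R_j\subseteq wZ$. Hence the subspaces $F_j:=\pi(w^2R_j)$ of $E_t$ satisfy
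\[
F_{j+1}=R_1F_j\qquad(0\le j<k).
\]
The space $wZ$ is spanned by the elements $wvy=\mu_v(w^2y)$ with $v\in K$ and $y\in R_k$, and $\pi\mu_v=\lambda_t(v)\pi$ on $wZ$. So $F_k=E_t$, and in particular $F_0\ne0$. By Lemma \ref{invariant}, all the inclusions $F_0\subseteq F_1\subseteq\cdots\subseteq F_k$ are strict. Thus $\dim E_t\ge k+1$.

Finally, (c) gives $\dim Z=\dim wZ\ge(k+1)N-k\nu_L$. This is equivalent to
\[
\dim Z-N\ge\frac k{k+1}(\dim Z-\nu_L).
\]
Together with (a) and $wR_k\subseteq Z$, it proves \eqref{kneser}.
\end{proof}

\begin{main}\label{main}
Let $k,l\in\N$. The number $\nu_L$ of isolated nodes of $L$ has the following properties.
\begin{enumerate}
\item If $k+2\le d$, then $\nu_L\ge r_1-2(r_{k+1}-r_k)$.
\item If $k+2l\le d$, then $\nu_L\ge r_k-\frac{k+1}k\,(r_{k+l}-r_l)$.
\item If $3k<d$ and $(r_{k+1}/r_k)^k<\frac{2k+1}{k+1}$, then $\nu_L\ge1$.
\end{enumerate}
\end{main}

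\begin{proof}
(1) Put $h:=r_{k+1}-r_k$. Apply Proposition \ref{decomposition} with $l=1$, $c=0$, $A=R_1$ and $w=\overline1$. Then $R_k\subseteq Z\subseteq R_{k+1}$, and (a) gives $N\ge r_1-h$.

By (c), for at least $N-\nu_L$ indices $t$ the set $\{y\in R_1\mid yE_t\subseteq E_t\}$ is a proper subspace of $R_1$. Choose $y\in R_1$ outside all these subspaces and consider
\[
\varphi:Z\longrightarrow R_1Z/Z,\qquad z\longmapsto yz+Z.
\]
By (b), $\varphi$ is the direct sum of the corresponding maps $E_t\to R_1E_t/E_t$. So its rank is at least $N-\nu_L$. On the other hand, $\varphi$ maps $R_k$ into $R_{k+1}/Z$, whence
\[
\rk\varphi\le(\dim Z-r_k)+(r_{k+1}-\dim Z)=h.
\]
Therefore $\nu_L\ge N-h\ge r_1-2h$.

(2) This is \eqref{kneser} with $c=0$, $A=R_l$ and $w=\overline1$.

(3) Take $W\subseteq R_k$ from Lemma \ref{petridis} and $w\in W$ from Lemma \ref{generic}. Then $\dim wR_k\ge\dim wW=\dim W$. Suppose that $\nu_L=0$. Inequality \eqref{kneser} with $l=c=k$ and $A=W$ gives
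\[
\frac{2k+1}{k+1}\dim W\le\dim R_kW\le\Big(\frac{r_{k+1}}{r_k}\Big)^k\dim W,
\]
contrary to the hypothesis.
\end{proof}

\begin{rem}
Suppose that $r_{k+1}=r_k$ and $3k\le d$. Then $R_j=R_k$ for $k\le j\le d$, and (2) with $l=k$ gives $\nu_L\ge r_k=\dim T_L$. So the node vectors span $T_L$, and we recover the $r_k$ nodes of the theorem of Curto and Fialkow \cite{cf}. Statement (2) bounds the number of these nodes that can be lost when the ranks continue to grow.
\end{rem}

\section{Approximate nodes}\label{sapprox}

In this section we assume in addition that
\begin{equation}\label{ball}
L\big((1-|\X|^2)g^2\big)\ge0\qquad\text{for all }g\in\RX_{d+s-1}.
\end{equation}
We look for a square $q^2$ such that $L(q^2\,\cdot\,)$ is concentrated near one point. Rounding by reweighting with a sum of squares is a common technique, see \cite{bks}.

\begin{dyn}
Let $q\in\RX_d$ with $L(q^2)=1$. The \emph{center} and the \emph{variance} of $q$ are
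\[
a(q):=\big(L(X_iq^2)\big)_{i=1}^n,\qquad\Var(q):=L\big(|\X-a(q)|^2q^2\big)=L(|\X|^2q^2)-|a(q)|^2 .
\]
\end{dyn}

\begin{lem}\label{taylor}
Let $q$ be as above and $a:=a(q)$. Then $|a|\le1$, $p(a)=L(pq^2)$ for $p\in\RX_1$, and
\[
|L(pq^2)-p(a)|\le s^2\|p\|\Var(q)\qquad\text{for }p\in\RX_{2s}.
\]
\end{lem}

\begin{proof}
The first claim follows from $\Var(q)\ge0$ and \eqref{ball}, and the second from linearity. Put $\Lambda:=L(q^2\,\cdot\,)$, applied to vectors entry by entry. Let $b:=Y(a)=\Lambda(Y)$ and $\sigma^2:=\Lambda(|Y-b|^2)=\frac12\Var(q)$. Note that $|b|\le1$. For $1\le j\le s$, the vectors $D_j:=Y^{\otimes j}-b^{\otimes j}$, with $D_0=0$, satisfy
\[
D_j=D_{j-1}\otimes Y+b^{\otimes(j-1)}\otimes(Y-b).
\]
By \eqref{ball} we have $\Lambda(|D_{j-1}|^2|Y|^2)\le\Lambda(|D_{j-1}|^2)$. So the triangle inequality gives $\Lambda(|D_j|^2)\le j^2\sigma^2$ by induction. Moreover
\[
\Lambda(D_j)=\Lambda\big(D_{j-1}\otimes(Y-b)\big)+\Lambda(D_{j-1})\otimes b,
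\]
and the first summand has length at most $(j-1)\sigma^2$ by the Cauchy-Schwarz inequality. Hence $|\Lambda(D_s)|\le\binom s2\sigma^2$.

Let $Q$ be a symmetric matrix that attains $\|p\|$. Then $p-p(a)=2(b^{\otimes s})^TQD_s+D_s^TQD_s$, and therefore
\[
|\Lambda(p)-p(a)|\le\|p\|\big(s(s-1)+s^2\big)\sigma^2\le s^2\|p\|\Var(q).\qedhere
\]
\end{proof}

The next lemma finds an approximate common eigenvector of arbitrarily many operators, with no loss in their number. Its proof tests an eigenvalue equation against the closest product vector. This is the argmax method that Jeronimo, Wu and Xu \cite{jwx1,jwx2} use for de Finetti theorems with many tensor factors. We apply it with three factors.

\begin{lem}\label{three}
For $t=1,2,3$ let $E_t$ be a finite dimensional euclidean space with self-adjoint endomorphisms $A_{t,1},\ldots,A_{t,n}$ and $B_t\succeq\sum_iA_{t,i}^2$. For a unit vector $u\in E_t$ put
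\[
\Var_t(u):=\langle B_tu,u\rangle-\sum_i\langle A_{t,i}u,u\rangle^2\ge0.
\]
Let these operators act on the $t$-th factor of $E_1\otimes E_2\otimes E_3$, and define
\[
H:=\sum_{t<t'}\Big(B_t+B_{t'}-2\sum_iA_{t,i}A_{t',i}\Big).
\]
Let $\Psi$ be an eigenvector of $H$ with eigenvalue $\theta$. Let $(u_1,u_2,u_3)$ be a local maximizer of $\langle\Psi,u_1\otimes u_2\otimes u_3\rangle$ on the product of the unit spheres, with positive value. Then
\[
\Var_1(u_1)+\Var_2(u_2)+\Var_3(u_3)\le\theta .
\]
\end{lem}

\begin{proof}
Regard $\Psi$ as a trilinear form, scaled so that $\Psi(u_1,u_2,u_3)=1$. Let $x_t\perp u_t$. For small $\tau\in\R$,
\[
\Psi(u_1+\tau x_1,u_2+\tau x_2,u_3+\tau x_3)\le\prod_t\big(1+\tau^2|x_t|^2\big)^{1/2}.
\]
The terms of first order show that $\Psi$ vanishes when exactly one $u_t$ is replaced by $x_t$. The terms of second order give
\begin{equation}\label{second}
\Psi(x_1,x_2,u_3)+\Psi(x_1,u_2,x_3)+\Psi(u_1,x_2,x_3)\le\tfrac12\sum_t|x_t|^2 .
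\end{equation}
Write $A_{t,i}u_t=a_{t,i}u_t+x_{t,i}$ with $x_{t,i}\perp u_t$, and put $a_t:=(a_{t,i})_i$. Then $\sum_i|x_{t,i}|^2\le\Var_t(u_t)$. We expand $\theta=\langle\Psi,H(u_1\otimes u_2\otimes u_3)\rangle$ and apply \eqref{second} once for each $i$:
\begin{align*}
\theta&\ge\sum_{t<t'}\big(\langle B_tu_t,u_t\rangle+\langle B_{t'}u_{t'},u_{t'}\rangle-2\,a_t^Ta_{t'}\big)-\sum_{t,i}|x_{t,i}|^2\\
&\ge\sum_{t<t'}\big(\Var_t(u_t)+\Var_{t'}(u_{t'})+|a_t-a_{t'}|^2\big)-\sum_t\Var_t(u_t)\ \ge\ \sum_t\Var_t(u_t).\qedhere
\end{align*}
\end{proof}

By \eqref{ball}, $0\le L(|\X|^2q^2)\le L(q^2)$ for $q\in\RX_d$. So there is a self-adjoint operator $B_L$ on $T_L$ with $\langle B_L\overline q,\overline q\rangle=L(|\X|^2q^2)$. We have
\[
\langle B_Lu,u\rangle\ge\sum_i|M_{L,i}u|^2,
\]
with equality for $u\in R_{d-1}$. Thus $T_L$, with the operators $M_{L,i}$ and $B_L$, can serve as a factor in Lemma \ref{three}, and the two notions of variance agree.

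It remains to build a tensor with small Rayleigh quotient from information on dimensions alone. For this we first change the density of $L$, in the manner of Lewis \cite{lew}.

\begin{teor}\label{variance}
Let $k\in\N_0$ and $l\in\N$ with $2(k+l)\le d+1$. There is $q\in\RX_d$ with $L(q^2)=1$ and
\[
\Var(q)\le\frac8{l^2}\bigg(\Big(\frac{r_{k+1}}{r_k}\Big)^l-1\bigg).
\]
\end{teor}

\begin{proof}
Take $W\subseteq R_k$ from Lemma \ref{petridis} and put $N_j:=\dim R_jW$ for $0\le j\le l$. Choose polynomials $b_1,\ldots,b_{N_l}$ such that, for each $j$, the first $N_j$ of them have degree at most $k+j$ and represent an orthonormal basis of $R_jW$. Let $\mathbf b_j$ be the column of these $N_j$ polynomials. The \emph{level} $\lev\alpha$ of an index $\alpha$ is the least $j$ with $\alpha\le N_j$.

\emph{Step 1: the density.} For $0\le j<l$ let $c_j:=(l-j)^2-(l-j-1)^2>0$. For positive definite matrices $Q_j$ of size $N_j$ consider
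\[
\tfrac12L(\omega^2)-\sum_{j<l}c_j\log\det Q_j,\qquad\text{where }\ \omega:=\sum_{j<l}\mathbf b_j^TQ_j\mathbf b_j .
\]
Since $L(\omega^2)\ge L(\omega)^2=(\sum_j\tr Q_j)^2$, this function tends to $+\infty$ at infinity and at the boundary of its domain. So it has a minimizer, which we fix. Differentiation with respect to $Q_j$ gives
\begin{equation}\label{lewis}
L(\omega\,\mathbf b_j\mathbf b_j^T)=c_jQ_j^{-1}\qquad(0\le j<l).
\end{equation}

The polynomial $\omega$ is a sum of squares of degree at most $2(k+l-1)$. Hence $[g,h]:=L(\omega gh)$ is a positive semidefinite form on $\RX_{k+l+1}$. We write $g\equiv h$ if $[g-h,g-h]=0$. By Lemma \ref{kernel}, $g\equiv0$ for $g\in U_L\cap\RX_{k+l}$.

Apply the Gram-Schmidt process for $[\cdot,\cdot]$ to $b_1,\ldots,b_{N_l}$, and discard an index whenever it produces a vector $\equiv0$. By \eqref{lewis}, this can only happen at level $l$. We obtain polynomials $e_\alpha$ $(\alpha\in I)$ that are orthonormal for $[\cdot,\cdot]$. Again by \eqref{lewis}, $\mathbf b_j^TQ_j\mathbf b_j=c_j\sum_{\lev\alpha\le j}e_\alpha^2$. With
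\[
\chi_\alpha:=l-\lev\alpha\qquad\text{and}\qquad g_\alpha:=\chi_\alpha e_\alpha\in\RX_{k+l-1}
\]
we therefore have
\begin{equation}\label{mass}
\omega=\sum_{\alpha\in I}g_\alpha^2,\qquad L(\omega^2)=\sum_{\alpha\in I}[g_\alpha,g_\alpha]=\sum_{\alpha\in I}\chi_\alpha^2\ge l^2N_0 .
\end{equation}

\emph{Step 2: approximate multiplication matrices.} Define symmetric matrices $A_i:=([X_ie_\alpha,e_\beta])_{\alpha,\beta\in I}$. If $j:=\lev\alpha<l$, then the class of $X_ie_\alpha$ lies in $R_{j+1}W$. In that case
\[
X_ie_\alpha\equiv\sum_\beta(A_i)_{\alpha\beta}e_\beta,
\]
and only indices of level at most $j+1$ occur in the sum. By symmetry, $(A_i)_{\alpha\beta}=0$ whenever the levels of $\alpha$ and $\beta$ differ by more than one. Put
\[
z_{i,\alpha}:=\sum_\beta(A_i)_{\alpha\beta}\,g_\beta-X_ig_\alpha\ \equiv\ \sum_\beta(A_i)_{\alpha\beta}(\chi_\beta-\chi_\alpha)e_\beta .
\]
The congruence also holds at level $l$, where $\chi_\alpha=0$. By Bessel's inequality and \eqref{ball},
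\begin{equation}\label{energy}
\begin{split}
\mathcal E:=\sum_{i,\alpha}[z_{i,\alpha},z_{i,\alpha}]&=2\sum_i\ \sum_{\lev\alpha=\lev\beta+1}(A_i)_{\alpha\beta}^2\\
&\le2\sum_{\lev\alpha\ge1}\ \sum_i[X_ie_\alpha,X_ie_\alpha]\le2(N_l-N_0).
\end{split}
\end{equation}

\emph{Step 3: the tensor.} In Lemma \ref{three} take $E_1=E_2=\R^I$ with the operators $A_i$ and $\sum_iA_i^2$. Take $E_3=T_L$ with the operators $M_{L,i}$ and $B_L$. Let $(\delta_\alpha)$ be the standard basis of $\R^I$ and
\[
\Phi:=\sum_{\alpha,\beta\in I}\delta_\alpha\otimes\delta_\beta\otimes\overline{g_\alpha g_\beta},\qquad\text{so that }|\Phi|^2=L(\omega^2).
\]
The classes $\overline{g_\alpha g_\beta}$ lie in $R_{d-1}$. Hence $M_{L,i}$ multiplies them by $X_i$, and
\[
\langle H\Phi,\Phi\rangle=\sum_{t<t'}\sum_i\big|(A_{t,i}-A_{t',i})\Phi\big|^2 .
\]
The pair $(t,t')=(1,3)$ contributes $\sum_{i,\alpha,\beta}L(z_{i,\alpha}^2g_\beta^2)=\mathcal E$, and so does the pair $(2,3)$. The pair $(1,2)$ contributes
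\[
\sum_{i,\alpha,\beta}L\big((z_{i,\alpha}g_\beta-g_\alpha z_{i,\beta})^2\big)=2\mathcal E-2\sum_iL\Big(\big(\textstyle\sum_\alpha g_\alpha z_{i,\alpha}\big)^2\Big)\le2\mathcal E .
\]
By \eqref{mass}, \eqref{energy} and Lemma \ref{petridis}, the least eigenvalue $\theta$ of $H$ satisfies
\[
\theta\le\frac{4\mathcal E}{L(\omega^2)}\le\frac{8(N_l-N_0)}{l^2N_0}\le\frac8{l^2}\bigg(\Big(\frac{r_{k+1}}{r_k}\Big)^l-1\bigg).
\]
Apply Lemma \ref{three} to an eigenvector for $\theta$ and a global maximizer $(u_1,u_2,u_3)$. Any $q\in\RX_d$ with $\overline q=u_3$ has $\Var(q)\le\theta$.
\end{proof}

\begin{rem}
The case $l=1$ can be read as an expansion property. If every $q\in\RX_d$ with $L(q^2)=1$ has variance at least $\eta$, then $r_{k+1}\ge(1+\frac\eta8)r_k$ for every $k$ with $2k<d$.
\end{rem}

\section{Algorithm for extracting minimizers}\label{salg}

The subspaces $K$ and $W$ and the density $\omega$ are needed only in the proofs. The extraction itself is carried out with the operators on $T_L$.

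\begin{algorithm}[ht]
\KwIn{A problem $(P)$ and an optimal solution $L$ of $(P_{2d+2s})$.}
\KwOut{Global minimizers, or an approximate minimizer, or a request to increase $d$.}
Compute $M_{L,1},\ldots,M_{L,n}$ and put $E:=R_{d-1}$.\;
Replace $E$ by $\{u\in E\mid M_{L,i}u\in E\text{ for all }i\}$ until it no longer changes.\;
If $E\ne0$, diagonalize the restrictions of the $M_{L,i}$ to $E$ simultaneously, return the tuples of eigenvalues and $P^*=L(f)$, and stop.\;
If $1-|\X|^2$ is not among the constraints, ask for a larger $d$ and stop. Otherwise replace $L$ by a feasible solution that attains $\gamma_d$ (Remark \ref{gamma}).\;
Form $H$ on $T_L\otimes T_L\otimes T_L$ with the operators $M_{L,i}$ and $B_L$ in each factor, and compute an eigenvector $\Psi$ for its least eigenvalue.\;
Find a local maximizer $(u_1,u_2,u_3)$ as in Lemma \ref{three}, and return the center of the $u_t$ of least variance.\;
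\caption{Extraction without flatness}
\end{algorithm}

\begin{prop}
The algorithm stops in line 3 if and only if $\nu_L\ge1$. It then returns all isolated nodes of $L$, and they are global minimizers. In particular this happens under each of the conditions of Theorem \ref{exact}. The vector chosen in line 6 has at most twice the least possible variance. So, if the form $L$ of line 4 satisfies the hypotheses of Theorem \ref{approx}, the returned point satisfies its conclusions with $28$ in place of $14$.
\end{prop}

\begin{proof}
Line 2 ends with the largest subspace of $R_{d-1}$ that is invariant under all $M_{L,i}$. This subspace contains every node vector, and it is spanned by node vectors by Lemma \ref{invariant}. The first three claims now follow from Proposition \ref{nodeopt} and the Main Theorem \ref{main}.

For a unit vector $u=\overline q\in T_L$ we have $\langle Hu^{\otimes3},u^{\otimes3}\rangle=6\Var(q)$. So the least eigenvalue $\theta$ of $H$ is at most six times the least variance. By Lemma \ref{three}, one of the $u_t$ has variance at most $\theta/3$.
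\end{proof}

All ranks in this paper are exact ranks. We do not analyze rounding errors.

\section{Examples}\label{sex}

\begin{ej}
The bounds (1) and (2) of the Main Theorem \ref{main} are attained, with arbitrarily large ranks. Take $\nu\ge0$ points and $\delta\ge1$ lines whose union spans an affine space of the largest possible dimension, $\nu+2\delta-1$. Let $L$ be given by a probability measure that has positive mass at each of the points and a positive constant density on a segment of each line.

Affine functions can be prescribed independently on the components. Hence
\[
r_k=\nu+\delta(k+1)\qquad(k\ge1).
\]
For $d\ge2$ the isolated nodes are exactly the $\nu$ points. The right-hand sides in (1) and (2) equal $\nu$ for all $k$ and $l$.
\end{ej}

\begin{ej}\label{stengle}
At the thresholds, exactness itself can fail. Consider Stengle's problem \cite{ste}, with $n=1$, $s=3$, $f=1-X^2$ and $p_1=(1-X^2)^3$. Here $P^*=0$.

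For $j\le d+3$ the polynomial $X^{2d}p_1+\frac12X^{2j}$ is bounded above on $\R$. So the feasible set of $(P_{2d+6})$ is compact, and an optimal solution $L$ exists. The relaxation is strictly feasible, because $S$ has interior points. If it were exact, semidefinite duality would give $1-X^2=\sigma_0+\sigma_1(1-X^2)^3$ with sums of squares $\sigma_0$ and $\sigma_1$. This is impossible, since the right-hand side would have a multiple zero at $1$.

So $L$ has no isolated node by Proposition \ref{nodeopt}, and $r_k=k+1$ for $k\le d$ by Lemma \ref{invariant}. For all admissible $k$ and $l$ we get
\[
r_{k+1}-r_k=\tfrac12r_1,\qquad r_{k+l}-r_l=\tfrac k{k+1}r_k,\qquad r_{k+1}=\big(1+\tfrac1{k+1}\big)r_k .
\]
Thus conditions (i) and (ii) of Theorem \ref{exact} are sharp, and (iii) is sharp for $k=1$. For $k\ge2$ we do not know whether $\frac1{2k}$ can be replaced by $\frac1{k+1}$.
\end{ej}

\begin{ej}
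The order $\varepsilon^2$ of the variance in the proof of Theorem \ref{approx} cannot be improved. Let $L$ be the uniform distribution on the unit circle in $\R^2$ and let $k\ge1$. Then $r_{k+1}=(1+\varepsilon)r_k$ with $\varepsilon=\frac2{2k+1}$, and the degree condition holds for $d=4k+1$.

Let $q\in\RX_d$ with $L(q^2)=1$. After a rotation, $a(q)=(\tau,0)$ with $\tau\ge0$. In the Fourier basis, $M_{L,1}$ is the tridiagonal matrix of size $2d+1$ with zero diagonal and entries $\frac12$ next to it. Its largest eigenvalue is $\cos\frac\pi{2d+2}$. Therefore
\[
\Var(q)=1-\tau^2\ge\sin^2\frac{\pi}{2d+2}=\sin^2\frac{\pi\varepsilon}8\ge\frac{\varepsilon^2}{16}.
\]
\end{ej}

\begin{thebibliography}{99}

\bibitem{bsz} C. Bachoc, O. Serra and G. Z\'emor, \emph{Revisiting Kneser's theorem for field extensions}, Combinatorica 38 (2018).

\bibitem{bm} L. Baldi and B. Mourrain, \emph{Exact moment representation in polynomial optimization}, arXiv:2012.14652.

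\bibitem{bks} B. Barak, P. Kothari and D. Steurer, \emph{Quantum entanglement, sum of squares, and the log rank conjecture}, STOC 2017, arXiv:1701.06321.

\bibitem{bl} V. Beck and C. Lecouvey, \emph{Additive combinatorics methods in associative algebras}, Confluentes Math. 9 (2017).

\bibitem{ble} G. Blekherman, \emph{Positive Gorenstein ideals}, Proc. Amer. Math. Soc. 143 (2015).

\bibitem{cf} R. Curto and L. Fialkow, \emph{Solution of the truncated complex moment problem for flat data}, Mem. Amer. Math. Soc. 119 (1996).

\bibitem{ff} K. Fang and H. Fawzi, \emph{The sum-of-squares hierarchy on the sphere and applications in quantum information theory}, Math. Program. 190 (2021).

\bibitem{hl} D. Henrion and J. B. Lasserre, \emph{Detecting global optimality and extracting solutions in GloptiPoly}, in: Positive Polynomials in Control, Springer, 2005.

\bibitem{hlx} X.-D. Hou, K. H. Leung and Q. Xiang, \emph{A generalization of an addition theorem of Kneser}, J. Number Theory 97 (2002).

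\bibitem{jwx1} F. G. Jeronimo, P. Wu and H. Xu, \emph{An argmax principle for sum-of-squares relaxations on the sphere}, arXiv:2608.02594.

\bibitem{jwx2} F. G. Jeronimo, P. Wu and H. Xu, \emph{Optimal quantum de Finetti theorems via argmax rounding}, arXiv:2608.02590.

\bibitem{kpv} I. Klep, J. Povh and J. Vol\v{c}i\v{c}, \emph{Minimizer extraction in polynomial optimization is robust}, SIAM J. Optim. 28 (2018).

\bibitem{kne} M. Kneser, \emph{Absch\"atzung der asymptotischen Dichte von Summenmengen}, Math. Z. 58 (1953).

\bibitem{las} J. B. Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. 11 (2001).

\bibitem{lasrank} J. B. Lasserre, \emph{Rank conditions for exactness of semidefinite relaxations in polynomial optimization}, arXiv:2501.06052.

\bibitem{llr} J. B. Lasserre, M. Laurent and P. Rostalski, \emph{Semidefinite characterization and computation of real radical ideals}, arXiv:math/0609528.

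\bibitem{lec} C. Lecouvey, \emph{Pl\"unnecke and Kneser type theorems for dimension estimates}, Combinatorica 34 (2014).

\bibitem{lew} D. R. Lewis, \emph{Finite dimensional subspaces of $L_p$}, Studia Math. 63 (1978).

\bibitem{lq} M. L\'opez Quijorna, \emph{Detecting optimality and extracting solutions in polynomial optimization with the truncated GNS construction}, J. Global Optim. 81 (2021). Section numbers refer to the arXiv version of April 2017.

\bibitem{nie} J. Nie, \emph{Certifying convergence of Lasserre's hierarchy via flat truncation}, Math. Program. 142 (2013), arXiv:1106.2384.

\bibitem{pet} G. Petridis, \emph{New proofs of Pl\"unnecke-type estimates for product sets in groups}, Combinatorica 32 (2012).

\bibitem{ste} G. Stengle, \emph{Complexity estimates for the Schm\"udgen Positivstellensatz}, J. Complexity 12 (1996).

\bibitem{opt} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.

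\end{thebibliography}

\end{document}
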